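# Mixing from every starting point for a random-walk Metropolis algorithm on a transformed density

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Geyer showed that a change of variable makes the random-walk Metropolis algorithm geometrically ergodic when the target density on $\mathbb R^k$ is positive and continuously differentiable, has exponentially light tails, and has a bounded log-gradient. Their theorem gives no rate and no control over the starting point. Under weaker conditions, we show that the change of variable $\gamma=x/(s+|x|)$, with a suitable scale $s$ and a fixed mixture of normal increments, gives an explicit bound on the mixing time from the worst starting point. The bound is polynomial in the dimension, the constants in the conditions, and the Cheeger constant of the target. For log-concave targets with mean zero and identity covariance, with no smoothness or positivity assumed, it is $O(k^{5/2}\log^{10}k)$. On this class the exponent $5/2$ cannot be lowered by any isotropic transformation with spherically symmetric increments, or by any Metropolis–Hastings algorithm with a rotation-invariant proposal density. We give an application to multinomial logit regression.

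## 1 Introduction

Geometric ergodicity gives central limit theorems for Markov chain Monte Carlo, but it does not say how long a chain must run. For a kernel $P$ with stationary density $\pi$, one answer is the worst-case mixing time

$$t_{\rm mix}(\varepsilon)=\min\Big\{n:\ \sup_{x:\,\pi(x)>0}\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\varepsilon\Big\}.$$

It is finite for every $\varepsilon>0$ exactly when the chain is uniformly ergodic. A random-walk Metropolis algorithm for a positive density on $\mathbb R^k$ is never uniformly ergodic (Mengersen and Tweedie, 1996). This includes the transformed sampler of Johnson and Geyer (2010). Transformations onto a ball or a sphere are known to restore uniform ergodicity. However, the polynomial bounds we know for such samplers need a warm or otherwise favourable start.

We prove a bound that holds from every start, however deep in a tail or a corner of the support. It covers every target in Johnson and Geyer's (2010) main theorem, and every log-concave target with the origin at its mean. For targets that are not log-concave the bound involves the Cheeger constant, which may be large. For isotropic log-concave targets the bound is $k^{5/2}$ up to logarithms, and we prove a matching lower bound for all rotation-invariant proposal densities.

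Section 2 reviews earlier results and states our conditions. Section 3 defines the sampler and proves the main result, Theorem 3. Section 4 proves the lower bound. Section 5 treats multinomial logit regression.

Throughout, $k\ge2$, $|\cdot|$ is the Euclidean norm, and $Z$ is standard normal in $\mathbb R^k$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Curvature Conditions

Write $\pi\propto e^{-U}$. Building on the curvature condition of Jarner and Hansen (2000), Johnson and Geyer (2010, Theorem 4) proved the following.

**Theorem 1.** *Suppose $\pi$ is positive and continuously differentiable, and*

$$\liminf_{|x|\to\infty}\frac{x\cdot\nabla U(x)}{|x|}>0,\qquad \limsup_{|x|\to\infty}|\nabla U(x)|<\infty. \tag{1}$$

*After a coordinatewise change of variable of quadratic growth, every random-walk Metropolis algorithm whose increment density is bounded away from zero near the origin is geometrically ergodic.*

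Johnson and Geyer (2012) used isotropic transformations, that is, maps that change only $|x|$, and also treated polynomial tails. Uniform ergodicity was obtained by Yang, Łatuszyński and Roberts (2024) and Grazzi et al. (2026) using projections onto a sphere, and by Brešar and Mijatović (2026) using contractions onto a ball.

The closest quantitative results are these.

- Brešar and Mijatović bound mixing times when the *transformed* density is log-concave. Their bounds need a warm start or a suitably placed starting point.
- Milinanni, Farghly and Yang (2026) give $O(k^2\log k)$ bounds for the spherical samplers, for a class that includes smooth, nearly isotropic log-concave targets. They assume bounds on $\nabla U$ and $\nabla^2U$, and a polynomially warm start.
- Without a transformation, the bounds of Andrieu et al. (2024) for random-walk Metropolis and of Lovász and Vempala (2006) for hit-and-run deteriorate with the starting point.

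Kook and Vempala (2026) sample nearly isotropic log-concave densities from a cold start with about $k^{5/2}$ evaluations, by annealing through a sequence of targets. Our results concern one time-homogeneous chain started anywhere, and we claim no improvement in evaluation complexity.

We replace (1) by the following conditions. The function $U:\mathbb R^k\to[0,\infty]$ is measurable, and there are a norm $\|\cdot\|$ and constants $\alpha\in(0,1]$, $b\ge k$ and $D>0$ such that, whenever $U(x)<\infty$,

$$U\big((1-t)x+tz\big)\le(1-\alpha t)U(x)+tb\qquad\text{for }\|z\|\le1,\ 0\le t\le1, \tag{2}$$

$$|x|\le D\,(1+U(x)). \tag{3}$$

Condition (2) is a relaxed form of the quasar-convexity used in optimization (Hinder, Sidford and Sohoni, 2020). It allows $\pi$ to have jumps and zeros. Condition (3) excludes heavy tails. Taking $t=1$, and then $x=z$, in (2) shows that

$$U(z)\le b/\alpha\qquad\text{for }\|z\|\le1. \tag{4}$$

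We call $\psi<\infty$ a *Cheeger constant* for $\pi$ if every bounded Lipschitz $f$ satisfies

$$\inf_{a\in\mathbb R}\int|f-a|\,d\pi\le\psi\int|\nabla f|\,d\pi. \tag{5}$$

We will use the following known facts.

**Theorem 2.** *Let $X$ have a log-concave density on $\mathbb R^k$ with covariance $\Sigma\preceq\kappa I$.*

*(a) (Bizeul and Klartag, 2025, Theorem 1.5 and equation (10).) If $EX=0$ and $\Sigma=I$, then $Eg(Z)\le C\log k\cdot Eg(X)$ for every convex, positively homogeneous $g:\mathbb R^k\to[0,\infty)$.*

*(b) Inequality (5) holds with $\psi=C\sqrt{\kappa\log k}$ (Klartag, 2023), and with $\psi=C\,E|X|$ (Bobkov, 1999).*

*(c) (Lovász and Vempala, 2007.) If $EX=0$, $|u|=1$ and $t>0$, then $\Pr(X\cdot u\ge t\sqrt\kappa)\le e^{1-t}$.*

The recent proof of the Kannan–Lovász–Simonovits conjecture (see Bizeul, Klartag and Lehec, 2026) would lower our powers of $\log k$. We do not need it.

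## 3 Variable Transformation Method

### 3.1 Variable Transformation

Fix $s$ with

$$0<s\le10^{-4}/E\|Z\|, \tag{6}$$

and put

$$\gamma=h(x)=\frac{x}{s+|x|},\qquad h^{-1}(\gamma)=\frac{s\gamma}{1-|\gamma|}.$$

This map is one of the contractions of Brešar and Mijatović (2026). The transformed density is

$$\pi_\gamma(\gamma)=s^k\,\pi\big(h^{-1}(\gamma)\big)\,(1-|\gamma|)^{-(k+1)}$$

for $|\gamma|<1$, and zero elsewhere. We run random-walk Metropolis for $\pi_\gamma$ with increment

$$\sigma_jZ,\qquad \sigma_j=100^{-j}/k, \tag{7}$$

where $j\ge1$ is drawn afresh at each step with probability $1/(j(j+1))$. The increment law depends only on $k$. We identify $x$ with $h(x)$ and write $P$ for the kernel in either variable. The state space is $\{U<\infty\}$.

The reason for this choice of $h$ is that an inward step in $\gamma$ is exactly a convex combination of the kind appearing in (2).

### 3.2 Supporting Lemmas

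Assume (2), (3) and (6), and set

$$\Lambda=\log(2+b/\alpha+D/s).$$

In this subsection we rescale $x$ so that $s=1$. Then $m=E\|Z\|\le10^{-4}$. Jensen's inequality gives $m\ge\|u\|\,E|Z\cdot u|$ for unit vectors $u$, so

$$\|v\|\le2m|v|\qquad\text{for all }v. \tag{8}$$

Write $\langle x\rangle=1+|x|=1/(1-|\gamma|)$. Let $H=C_0b\Lambda/\alpha$, where the universal constant $C_0\ge10^6$ is so large that

$$b+(k+1)\big[1+\log(1+D(1+u))\big]\le\alpha u/2\qquad\text{for all }u\ge H. \tag{9}$$

Such a constant exists. The left side is at most $5b\Lambda+2b\log(1+u)$, whose ratio to $u$ is decreasing, and $\log(1+H)\le\log(1+C_0)+2\Lambda$.

Put $N=1+D(1+H)$. Then $\log N\le C\Lambda$, and $U(x)\le H$ implies $\langle x\rangle\le N$.

**Lemma 1.** *Let $\gamma=h(x)$ and $\gamma'=h(y)$, with $U(x)<\infty$. Suppose $\Delta=|\gamma|-|\gamma'|\ge\|\gamma'-\gamma\|>0$. Then $U(y)\le\max\{U(x),H\}$, and*

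$$\log\frac{\pi_\gamma(\gamma')}{\pi_\gamma(\gamma)}\ge\begin{cases}-3b\langle x\rangle\Delta&\text{always},\\ \alpha H\Delta/4&\text{if }U(x)>H.\end{cases}$$

*Proof.* Put $\tau=\langle x\rangle\Delta$ and $t=\tau/(1+\tau)$. Then $\langle y\rangle=\langle x\rangle/(1+\tau)$, and

$$y=\frac{x+\langle x\rangle(\gamma'-\gamma)}{1+\tau}=(1-t)x+tz,\qquad z=\frac{\gamma'-\gamma}{\Delta}.$$

Since $\|z\|\le1$, condition (2) applies. It gives $U(y)\le\max\{U(x),b/\alpha\}$, and it shows that the log ratio is at least

$$t(\alpha U(x)-b)-(k+1)\log(1+\tau).$$

This is at least $-3b\tau$. Also

$$\log(1+\tau)\le t\,(1+\log(1+\tau))\le t\,(1+\log\langle x\rangle).$$

So if $U(x)>H$, then (3) and (9) make the log ratio at least $t\alpha H/2$. Finally, $t\ge\Delta/2$. □

**Lemma 2.** *From every starting point, the expected time to enter $\{U\le H\}$ is at most $1000k$.*

*Proof.* Let $U(x)>H$. By (4) and (8), $|x|\ge1$, so $|\gamma|\ge1/2$. Put $u=\gamma/|\gamma|$. For a proposal $\gamma'=\gamma+\sigma Z$, let $W=(|\gamma'|-|\gamma|)/\sigma$. Because $|\gamma|\ge1/2$,

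$$Z\cdot u\le W\le Z\cdot u+\sigma|Z|^2. \tag{10}$$

Take $\sigma=\sigma_1$, so that $E\sigma|Z|^2=0.01$. The event $\Omega=\{\|Z\|\le0.01\}$ has probability at least $0.99$. On $\Omega$, if $W\le-0.01$ the move is accepted, by Lemma 1.

On $\Omega$, if $W\ge0.01$, then either $\pi_\gamma(\gamma')=0$ or Lemma 1 applies with the two points exchanged. In the latter case $U(y)>H$, because $H<U(x)\le\max\{U(y),H\}$. The acceptance probability is then at most $\exp(-\alpha H\sigma_1/400)\le0.01$.

Writing $\mathsf a$ for the acceptance probability, we have shown that

$$\mathsf aW\le-W_-+0.01+0.01|W|+|W|1_{\Omega^c}.$$

By (10), $EW_-\ge0.388$, $E|W|\le0.81$ and $E|W|1_{\Omega^c}\le0.11$. Hence $E\,\mathsf aW\le-1/4$.

The scale $\sigma_1$ is chosen with probability $1/2$. At any other scale, the expected absolute change of $|\gamma|$ is at most $\sigma_1/100$. So $|\gamma|$ has drift at most $-\sigma_1/10$ on $\{U>H\}$. Since $0\le|\gamma|<1$, optional stopping bounds the expected entrance time by $10/\sigma_1=1000k$. □

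**Lemma 3.** *Let $\delta=10^{-6}/b$ and $p=c/\Lambda^2$, with $c$ small enough.*

*(a) If $x_1$ and $x_2=(1-t)x_1+v$ are states, with $0\le t\le\delta$ and $|v|\le\delta$, then $\|P(x_1,\cdot)-P(x_2,\cdot)\|_{\rm TV}\le1-p$.*

*(b) If $U(x_1)\le H$, then $P(x_1,\cdot)\ge p\nu$ for a probability measure $\nu$ with $d\nu/d\pi\le e^{CH}$.*

*Proof.* Let $\sigma=\sigma_j$ be the largest scale not exceeding $1/(100b\min\{\langle x_1\rangle,N\})$. Then

$$\sigma\ge\frac{10^{-4}}{b\min\{\langle x_1\rangle,N\}}.$$

So $j\le C\Lambda$, and this scale is chosen with probability at least $c/\Lambda^2$.

Put $\gamma_i=h(x_i)$. The derivative of $h$ at $x$ has operator norm $1/\langle x\rangle$, and its radial eigenvalue is $1/\langle x\rangle^2$. Passing from $x_1$ to $(1-t)x_1$ and then to $x_2$ gives

$$|\gamma_2-\gamma_1|\le\frac{2t+4|v|}{\langle x_1\rangle}\le\frac\sigma4.$$

Also $\langle x_2\rangle\le2\langle x_1\rangle$. Hence, for each $i$, either $U(x_i)>H$ or $b\langle x_i\rangle\sigma\le1/50$.

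Write $\gamma_i=|\gamma_i|u_i$ with $|u_i|=1$, and let $e=(\gamma_2-\gamma_1)/\sigma$. Put $Z_{(1)}=Z$, $Z_{(2)}=Z-e$, and

$$\gamma'=\gamma_1+\sigma Z_{(1)}=\gamma_2+\sigma Z_{(2)}.$$

Let $\Omega$ be the event

$$\|Z\|\le0.01,\quad\sigma|Z|^2\le0.2,\quad-3\le Z\cdot u_1\le-0.7,\quad|Z\cdot u_2|\le3,\quad Z\cdot e\ge-3|e|.$$

Its probability is at least $0.24-0.01-0.05-0.01>0.1$. On $\Omega$ we have $\|Z_{(i)}\|\le0.02$. We claim that on $\Omega$,

$$\pi_\gamma(\gamma')\ge e^{-2}\pi_\gamma(\gamma_i),\qquad i=1,2. \tag{11}$$

Suppose first that $|\gamma_1|\ge1/2$. By (10), $|\gamma_1|-|\gamma'|\in[\sigma/2,3\sigma]$, so $|\gamma_i|-|\gamma'|\in[\sigma/4,4\sigma]$. Lemma 1 now gives (11).

Suppose instead that $|\gamma_1|<1/2$. Then $\gamma_1$, $\gamma_2$ and $\gamma'$ all have length at most $2/3$. Put $y=h^{-1}(\gamma')$ and $d_i=|\gamma'|-|\gamma_i|$. We have $d_i\ge\sigma Z_{(i)}\cdot u_i\ge-4\sigma$ and

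$$|d_i|\,|\gamma_i|\le\big||\gamma'|^2-|\gamma_i|^2\big|\le5\sigma.$$

The identity

$$y-x_i=\langle y\rangle\sigma Z_{(i)}+\langle y\rangle\langle x_i\rangle d_i\gamma_i$$

and (8) give $\|y-x_i\|\le\sigma/2$. Since $\|x_i\|\le4m$, it follows that $y=(1-\sigma)x_i+\sigma z$ with $\|z\|\le1$. By (2), $U(y)\le U(x_i)+1$. Moreover $\langle x_i\rangle/\langle y\rangle=1-\langle x_i\rangle d_i\le1+12\sigma$, and $12\sigma(k+1)\le1$. This proves (11).

On $\Omega$, the normal densities of scale $\sigma$ centred at $\gamma_2$ and at $\gamma_1$ have ratio $\exp(Z\cdot e-|e|^2/2)\ge e^{-1}$ at $\gamma'$. Together with (11), this shows that both kernels dominate a common measure of mass at least $c/\Lambda^2$. This proves (a).

For (b), take $x_2=x_1$. The accepted moves at scale $\sigma$ have total mass at least $p$. Their density relative to $\pi_\gamma$ is at most

$$\frac{\sigma^{-k}}{\pi_\gamma(\gamma_1)}\le\sigma^{-k}e^H\int e^{-U}.$$

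By (3), $\int e^{-U}\le e\,(2\sqrt k\,D)^k$. After normalizing, $\log(d\nu/d\pi)\le H+Ck\Lambda\le CH$. □

Put $Q(dx,dy)=\pi(dx)P(x,dy)$, and define the conductance profile

$$\Phi(v)=\inf\{Q(A\times A^c)/\pi(A):0<\pi(A)\le v\}.$$

The next proof combines the overlap argument of Lovász and Simonovits (1993) with a use of the Prékopa–Leindler inequality that follows Bobkov (1999).

**Lemma 4.** *If $\psi\ge1$ satisfies (5), then $\Phi(1/2)\ge cp\delta/\psi$. If $\pi$ is log-concave, $R\ge1$ and $\pi(|x|\le R)\ge3/4$, then*

$$\Phi(v)\ge cp\min\{1,\ \delta R^{-1}\log(1/v)\}\qquad\text{for }v\le1/2.$$

*Proof.* Let $0<\pi(A)\le v\le1/2$, and define sets of states

$$A_1=\{x\in A:P(x,A^c)<p/2\},\qquad A_2=\{x\notin A:P(x,A)<p/2\}.$$

By reversibility,

$$Q(A\times A^c)\ge\tfrac p4\big(1-\pi(A_1)-\pi(A_2)\big). \tag{12}$$

If $\pi(A_1)\le\pi(A)/2$, the right side is at least $p\pi(A)/8$, which suffices for both claims.

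Otherwise, for compact $F\subset A_1$ put

$$F^+=\{(1-t)x+z:\ x\in F,\ 0\le t\le\delta,\ |z|\le\delta\}.$$

By Lemma 3(a), $F^+$ is disjoint from $A_2$. By (12) and inner regularity, it is enough to bound $\pi(F^+\setminus F)$ from below as $\pi(F)\uparrow\pi(A_1)$.

Applying (5) to $f=(1-\operatorname{dist}(\cdot,F)/\delta)_+$ gives

$$\min\{\pi(F),\,1-\pi(F^+)\}\le(\psi/\delta)\,\pi(F^+\setminus F).$$

Either $\pi(F^+\setminus F)\ge\pi(F)/2$, or $1-\pi(F^+)\ge1/4\ge\pi(F)/2$. In both cases $\pi(F^+\setminus F)\ge\delta\pi(F)/(2\psi)$.

In the log-concave case, let $t=\delta/R$ and $B=\{|x|\le R\}$. Then $(1-t)F+tB\subset F^+$, so the Prékopa–Leindler inequality gives

$$\pi(F^+)\ge\pi(F)^{1-t}(3/4)^t\ge\pi(F)\big(1+\tfrac t2\log(1/v)\big).$$

This proves the second claim. □

The next lemma is the spectral profile argument of Goel, Montenegro and Tetali (2006), used for Metropolis chains by Andrieu et al. (2024). The positivity step is as in Baxendale (2005). We write

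$$\mathcal E(f)=\tfrac12\int(f(x)-f(y))^2\,dQ.$$

**Lemma 5.** *If $d\nu/d\pi\le e^{CH}$, then $\|\nu P^n-\pi\|_{\rm TV}\le1/4$ for all*

$$n\ge C'\sum_{1\le i\le C'H}\Phi(e^{1-i}/2)^{-2},$$

*where $C'$ is a universal constant.*

*Proof.* The increment density is a mixture of centred normal densities, so it is a positive definite kernel. Also

$$\min\{\pi_\gamma(\gamma),\pi_\gamma(\gamma')\}=\int_0^\infty1\{\pi_\gamma(\gamma)>u\}\,1\{\pi_\gamma(\gamma')>u\}\,du.$$

Hence $P$ is a positive operator on $L^2(\pi)$, and $\|Pf\|_2^2\le\|f\|_2^2-\mathcal E(f)$.

Let $g\ge0$ with $\pi(g>0)\le v$. Integrating over the level sets of $g^2$ and using Cauchy–Schwarz,

$$\Phi(v)\|g\|_2^2\le\tfrac12\int|g(x)^2-g(y)^2|\,dQ\le\sqrt{2\mathcal E(g)}\,\|g\|_2.$$

Thus $\mathcal E(g)\ge\Phi(v)^2\|g\|_2^2/2$. Splitting $f$ at a median gives $\mathcal E(f)\ge\Phi(1/2)^2\operatorname{Var}_\pi(f)/2$.

Now let $f$ be the current density relative to $\pi$, and put $M=\|f\|_2^2$. If $M\ge8$, take $g=(f-M/4)_+$. Then $\pi(g>0)\le4/M$ and $\|g\|_2^2\ge M/2$, so

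$$\mathcal E(f)\ge\mathcal E(g)\ge\Phi(4/M)^2M/4.$$

Therefore $M$ spends at most $1+4\Phi(e^{1-i}/2)^{-2}$ steps in $(8e^{i-1},8e^i]$. Initially $M\le e^{CH}$. Once $M\le8$, a further $C\Phi(1/2)^{-2}$ steps give $M\le5/4$. The total variation distance is at most $\frac12\sqrt{M-1}$. □

### 3.3 Mixing Time of the Random Walk for the Transformed Density

We return to a general scale $s$.

**Theorem 3.** *Suppose $\pi$ satisfies (2) and (3). Let $s$ satisfy (6), let $\psi\ge s$ satisfy (5), and put $\Lambda=\log(2+b/\alpha+D/s)$. The sampler of Section 3.1 is uniformly ergodic, and for $0<\varepsilon\le1/2$,*

$$t_{\rm mix}(\varepsilon)\le C\Lambda^7\,\frac{b^3\psi^2}{\alpha s^2}\,\log\frac1\varepsilon. \tag{13}$$

*If in addition $\pi$ is log-concave, $\alpha=1$, and $R\ge s$ satisfies $\pi(|x|\le R)\ge3/4$, then*

$$t_{\rm mix}(\varepsilon)\le C\Lambda^7\,\frac{b^2\psi R}{s^2}\,\log\frac1\varepsilon. \tag{14}$$

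*Proof.* Rescale so that $s=1$, and let $n_1$ be the bound in Lemma 5, rounded up. By Lemma 4,

$$n_1\le\frac{CH\psi^2}{(p\delta)^2}\le C\Lambda^5b^3\psi^2/\alpha.$$

In the log-concave case, the two bounds of Lemma 4 together give

$$n_1\le\frac C{p^2}\Big(H+\delta^{-2}\sum_{i\ge1}\min\{\psi^2,R^2/i^2\}\Big)\le\frac C{p^2}\Big(H+\frac{2\psi R}{\delta^2}\Big)\le C\Lambda^5b^2\psi R.$$

Put $n=2000k+1+n_1$. By Lemma 2, from any $x$ the chain enters $\{U\le H\}$ within $2000k$ steps with probability at least $1/2$. By the strong Markov property and Lemmas 3(b) and 5,

$$P^n(x,\cdot)\ge(p/2)\mu_x,$$

where $\mu_x$ is a probability measure with $\|\mu_x-\pi\|_{\rm TV}\le1/4$. Any two of the measures $\mu_x$ share mass at least $1/2$. Hence

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}\le1-p/4$$

for all states $x$ and $x'$. Iterating gives $t_{\rm mix}(\varepsilon)\le n\lceil4p^{-1}\log(1/\varepsilon)\rceil$, which proves both bounds. □

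### 3.4 Exponentially Light and Log-Concave Densities

Under the hypotheses of Theorem 1, there are constants $0<a\le L$ and $r\ge0$ such that $|\nabla U|\le L$ everywhere and $x\cdot\nabla U(x)\ge a|x|$ for $|x|\ge r$.

**Theorem 4.** *Every density satisfying the hypotheses of Theorem 1 satisfies (2), (3) and (5). With $s=10^{-4}\sqrt k/L$, any Cheeger constant $\psi\ge s$, and $0<\varepsilon\le1/2$,*

$$t_{\rm mix}(\varepsilon)\le C\,\frac La\,\frac{(k+Lr)^3}{k}\,L^2\psi^2\,\log^7\!\Big(\frac{(k+Lr)L}{a}\Big)\log\frac1\varepsilon.$$

*Proof.* Normalize so that $\min U=0$. The minimum is attained in $\{|x|\le r\}$, so

$$a(|x|-r)\le U(x)\le L(|x|+r).$$

Thus (3) holds with $D=r+1/a$.

The part of the segment from $(1-t)x$ to $x$ that lies in $\{|x|\le r\}$ has length at most $tr$. Therefore

$$U((1-t)x)\le U(x)-ta|x|+t(a+L)r\le(1-ta/L)\,U(x)+3tLr.$$

Since $U$ is $L$-Lipschitz, (2) holds with $\|z\|=L|z|/k$, $\alpha=a/L$ and $b=k+3Lr$. Also $E\|Z\|\le L/\sqrt k$, so (6) holds.

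Inequality (5) follows by the Lyapunov argument of Bakry et al. (2008). Let $V(x)=x/\sqrt{1+|x|^2}$. The function $V\cdot\nabla U-\operatorname{div}V$ is bounded, and it is at least $a/2$ outside some ball $B$. For a constant $f_0$, integration by parts gives

$$\int|f-f_0|\,(V\cdot\nabla U-\operatorname{div}V)\,d\pi\le\int|\nabla f|\,d\pi.$$

So $\int|f-f_0|\,d\pi$ is bounded by a multiple of $\int|\nabla f|\,d\pi+\int_B|f-f_0|\,d\pi$. Take $f_0$ to be the Lebesgue average of $f$ on $B$. The $L^1$ Poincaré inequality on $B$ then controls the last term, because $\pi$ is bounded above and away from zero there. Now apply (13). □

The particular increments (7) are needed only for the rate. Under the hypotheses of Theorem 1, $\pi_\gamma$ is bounded, and it is bounded away from zero on compact subsets of the open unit ball. So for any increment density bounded away from zero near the origin, a fixed number of small inward steps gives a Doeblin minorization. The qualitative uniform ergodicity that results is essentially Theorem 3.1 of Brešar and Mijatović (2026).

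For convex $U$ and $X\sim\pi$ we need the known inequality

$$EU(X)\le k+\inf U. \tag{15}$$

To see it, substitute $(1-t)x+tx_0$ for $x$ in $\int e^{-U}$. Convexity gives $Ee^{tU(X)}\le(1-t)^{-k}e^{tU(x_0)}$. Apply Jensen's inequality and let $t\downarrow0$.

**Theorem 5.** *There is a universal $c>0$ with the following property. Let $\pi$ be any log-concave density with mean zero and covariance $I\preceq\Sigma\preceq\kappa I$. Then the sampler with $s=c/\log k$ satisfies*

$$t_{\rm mix}(\varepsilon)\le C\kappa\,k^{5/2}\log^{10}(k\kappa)\,\log\frac1\varepsilon,\qquad0<\varepsilon\le1/2.$$

*Proof.* Normalize so that $\inf U=0$. By (15) and Jensen's inequality, $U(0)\le k$. The convex set $K=\{U\le2k\}$ contains a neighbourhood of the origin. Let $g$ be its Minkowski functional.

With $\lambda=1+U(x)/k$, convexity gives $U(x/\lambda)\le2k$. Hence

$$g(x)\le1+U(x)/k,\qquad Eg(X)\le2.$$

Jensen's inequality, and Theorem 2(a) applied to $g\circ\Sigma^{1/2}$, give

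$$Eg(Z)\le Eg(\Sigma^{1/2}Z)\le C\log k.$$

We next bound the radius of $K$. Put $R=2\sqrt{k\kappa}$ and $K_1=K\cap\{|x|\le R\}$. Markov's inequality gives $\pi(|x|\le R)\ge3/4$ and $\pi(K)\ge1/2$, so $\pi(K_1)\ge1/4$. For $x\in K$, the set $(x+K_1)/2$ lies in $K$, and so has probability at least

$$e^{-2k}2^{-k}\pi(K_1)\ge e^{-3k}/4.$$

It also lies in the half-space $\{y:y\cdot x/|x|\ge(|x|-R)/2\}$. Theorem 2(c) therefore gives $|x|\le Ck\sqrt\kappa$. It follows that $|x|\le Ck\sqrt\kappa\,g(x)$ for all $x$, so (3) holds with $D=Ck\sqrt\kappa$.

Define the norm $\|z\|=2\max\{g(z),g(-z)\}$. Its unit ball lies in $K$, so convexity gives (2) with $\alpha=1$ and $b=2k$. Since $E\|Z\|\le C\log k$, condition (6) holds. Apply (14) with $\psi=C\sqrt{\kappa\log k}$ and $\Lambda\le C\log(k\kappa)$. □

## 4 A Lower Bound for Isotropic Transformations

Call a proposal density $q(x,y)$ *rotation invariant* if $q(Ox,Oy)=q(x,y)$ for all orthogonal $O$. We allow $\int q(x,y)\,dy\le1$, and count the missing mass as rejection.

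Random-walk Metropolis with spherically symmetric increment density $q_0$, run after an isotropic transformation $h$, is the Metropolis–Hastings algorithm with

$$q(x,y)=q_0(h(y)-h(x))\,|\det\nabla h(y)|.$$

This proposal is rotation invariant. The class thus contains our sampler, and the centred samplers of Johnson and Geyer (2012) with spherical increments.

**Theorem 6.** *Let $\pi$ be the isotropic log-concave density*

$$\pi(x)\propto e^{-\sqrt2|x_1|}\prod_{i=2}^k1\{|x_i|\le\sqrt3\}.$$

*For $k$ larger than a universal constant, every Metropolis–Hastings algorithm for $\pi$ with a rotation-invariant proposal density has*

$$t_{\rm mix}(1/4)\ge c\,k^{5/2}/\log^{16}k.$$

The chain will start with $|x_1|$ of order $\sqrt k$, so its direction must change substantially. Moves through an angle much larger than $1/k$ would produce entropy quickly, and only about $\sqrt k$ units of entropy are available. Inequality (16) below is of the type used in thermodynamic speed limits (Shiraishi, Funo and Saito, 2018).

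*Proof.* Put $\ell=\log k$. A quantity is *negligible* if it is $O(k^{-A})$ for every fixed $A$. All estimates are uniform in $q$. Sums over $i$ run from $2$ to $k$. We may assume that $n=t_{\rm mix}(1/4)\le k^3$. Put $T=100n$.

**Step 1: an entropy inequality.** Let $\mu_0$ be the average of $\pi$ and of $\pi$ conditioned on $|x_1|\ge\sqrt k$. Let $\mu_t=\mu_0e^{t(P-I)}$ and $w_t=d\mu_t/d\pi$. Then $1/2\le w_t\le e^{\sqrt{2k}}$. Define $Q$ and $\mathcal E$ for this chain as in Section 3.2, and put

$$M(dx,dy)=\int_0^Tw_t(x)\,dt\;Q(dx,dy).$$

This measure has total mass $T$.

The inequality $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$ gives

$$\frac d{dt}\int w_t\log w_t\,d\pi\le-4\mathcal E(\sqrt{w_t}).$$

Hence $\int_0^T\mathcal E(\sqrt{w_t})\,dt\le\sqrt{2k}/4$. If $F$ is bounded and $F(x,y)=-F(y,x)$, then symmetry of $Q$ and Cauchy–Schwarz give

$$\Big|\int Fw_t(x)\,dQ\Big|=\frac12\Big|\int F\,(w_t(x)-w_t(y))\,dQ\Big|\le\Big(2\mathcal E(\sqrt{w_t})\int F^2w_t(x)\,dQ\Big)^{1/2}.$$

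Integrating in time yields

$$M(F)^2\le\sqrt k\,M(F^2). \tag{16}$$

Let $f(x)=\sqrt k\,|x_1|/|x|\in[0,\sqrt k]$. Then $\mu_0(f)\ge\sqrt k/4$ and $\pi(f)=O(1)$. After $5n$ discrete steps the total variation distance is at most $1/32$, and a Poisson variable of mean $T$ is below $5n$ with probability at most $1/32$. So $\|\mu_T-\pi\|_{\rm TV}\le1/16$.

For $F_1(x,y)=f(y)-f(x)$ we therefore have $|M(F_1)|=|\mu_T(f)-\mu_0(f)|\ge\sqrt k/8$. By (16),

$$M(F_1^2)\ge\sqrt k/64. \tag{17}$$

**Step 2: typical points and proposals.** Let $G$ be the set of points in the support such that

- $|x_1|\le2\sqrt k$;
- $\sum x_i^2\ge0.9k$ and $\sum x_i^4\le2\sum x_i^2$;
- at least $\sqrt k$ indices $i\ge2$ have $\sqrt3-|x_i|\le100/\sqrt k$.

For $i\ge2$ we have $Ex_i^2=1$ and $Ex_i^4=9/5$. Hoeffding's and Chernoff's inequalities give $\pi(G^c)\le2e^{-2\sqrt{2k}}$. Both marginals of $M$ are at most $Te^{\sqrt{2k}}\pi$, so $M(x\notin G\text{ or }y\notin G)$ is negligible.

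Put $\lambda=|y|/\sqrt k$. Points $y\in G$ have $\lambda\in[0.9,3]$. From now on we may therefore assume that $x\in G$ and $\lambda\in[0.9,3]$.

Let $\theta$ be the angle between $x$ and $y$, and put $\omega=\sin\theta$, $u=x/|x|$ and $v=\sqrt k\,u$. Then $|v_i|\le2$ for $i\ge2$. Condition on $(x,\lambda,\theta)$. By rotation invariance, the proposal has the law of

$$y=\lambda(v\cos\theta+\omega\zeta),\qquad\zeta=\sqrt k\,\frac{Z^\perp}{|Z^\perp|},\qquad Z^\perp=Z-(Z\cdot u)u.$$

Let $e$ be the projection of $(0,v_2^3,\dots,v_k^3)$ onto $u^\perp$. Then $|e|\le8\sqrt k$, and $|e_i|\le16$ for $i\ge2$.

Let $\Omega$ be the event on which all $|Z_j|$, $|Z\cdot u|$ and $\big||Z^\perp|-\sqrt k\big|$ are at most $\ell$, and also

$$|e\cdot Z|\le8\ell\sqrt k,\qquad\Big|\sum v_i^2(Z_i^2-1)\Big|\le k^{3/4}.$$

Its complement has negligible probability. On $\Omega$ we have $|\zeta_j|\le3\ell$ for all $j$, and

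$$|\zeta_i-Z_i|\le\eta:=C\ell^2/\sqrt k\qquad\text{for }i\ge2.$$

For $\omega>0$, the constraint $|y_i|\le\sqrt3$ says that $\zeta_i$ lies in an interval of length $2\sqrt3/(\lambda\omega)\ge1$. Enlarge this interval by $\eta$ at each end and call the result $J_i$. Put $p_i=\Pr(Z_i\in J_i)$ and $B=\{Z_i\in J_i\text{ for all }i\ge2\}$.

Let $\varphi$ be the standard normal density on $\mathbb R$, and let $t$ be an endpoint of $J_i$ with $|t|\le2\ell$. On $[t-1/\ell,t+1/\ell]$ the density $\varphi$ varies by a bounded factor. Half of that interval is inside $J_i$ and half is outside. Thus, for $0<\rho\le1/\ell$,

$$\varphi(t)\le C\ell\,p_i(1-p_i),\qquad\Pr(|Z_i-t|\le\rho)\le C\rho\ell\,p_i(1-p_i). \tag{18}$$

If $|t|>2\ell$, both left sides are negligible.

Put $\omega_1=\ell^6/k$ and $\omega_2=\ell^2/\sqrt k$.

**Step 3: $M(\omega>\omega_2)$ is negligible.** Suppose $\omega>\omega_2$, the event $\Omega$ occurs, and $y\in G$. Then $B$ occurs. Moreover, at least $\sqrt k$ of the $Z_i$ lie within $112/\ell^2+2\eta\le1/\ell$ of an endpoint $t$ of $J_i$, and such an endpoint has $|t|\le2\ell$.

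Let $E_i$ be the event that $Z_i\in J_i$ and $Z_i$ is within $1/\ell$ of an endpoint $t$ with $|t|\le 2\ell$. By (18), $\Pr(E_i)\le C(1-p_i)$. Independence gives

$$E\prod_i\big(1\{Z_i\in J_i\}+C^{-1}1_{E_i}\big)\le1.$$

So the conditional probability that $y\in G$ is at most $\Pr(\Omega^c)+(1+1/C)^{-\sqrt k}$. This is negligible, which proves the claim.

**Step 4: intermediate angles.** Let $\Psi(x)=k^2|x|^{-4}\sum x_i^4\in[0,k^2]$, and define the antisymmetric function

$$F_2(x,y)=(\Psi(y)-\Psi(x))\,1\{\omega_1\le\omega\le\omega_2\}.$$

Suppose $\omega_1\le\omega\le\omega_2$. Expanding $\sum(v_i\cos\theta+\omega\zeta_i)^4$ on $\Omega$ gives

$$F_2=\omega^2\Big(6\sum v_i^2-2\sum v_i^4+o(k)\Big)+4\omega\cos^3\theta\;e\cdot Z+O(\omega\ell^2). \tag{19}$$

Here we used $\sum v_i^3\zeta_i=e\cdot Z+O(\ell^2)$ and $\sum v_i^2\zeta_i^2=\sum v_i^2+o(k)$. The terms of third and fourth order in $\omega$ are $O(k\omega^3\ell^4)=o(k\omega^2)$.

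Since $x\in G$, we have $\sum v_i^4\le(2/0.9)\sum v_i^2$ and $\sum v_i^2\ge k/6$. Hence

$$k/4\le6\sum v_i^2-2\sum v_i^4\le6k. \tag{20}$$

In particular, $F_2^2\le C\ell^4k\omega^2$ on $\Omega$.

Let $\mathsf a$ be the acceptance probability, regarded as a function of $Z$. We claim that

$$E[\mathsf aF_2]\ge\tfrac15k\omega^2E[\mathsf a]-O(k^{-10}),\qquad E[\mathsf aF_2^2]\le C\ell^4k\omega^2E[\mathsf a]+O(k^{-10}). \tag{21}$$

The second inequality follows from the bound on $F_2^2$. The first is immediate if $\Pr(B)<k^{-20}$, because $\mathsf a=0$ on $\Omega\setminus B$.

So suppose $\Pr(B)\ge k^{-20}$. Then $\sum(1-p_i)\le20\ell$. Given $B$, the coordinates of $Z$ are independent and $Z_1$ has mean zero. For $i\ge2$, $|E[Z_i\mid B]|$ is at most the sum of $\varphi(t)/p_i$ over the two endpoints $t$ of $J_i$. By (18),

$$|E[e\cdot Z\mid B]|\le C\ell^2.$$

On $\Omega\cap B$, the proposal is in the support unless some $Z_i$ is within $2\eta$ of an endpoint of $J_i$. By (18), this exception has conditional probability at most $C\eta\ell^2\le C\ell^4/\sqrt k$ given $B$.

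The ratio $q(y,x)/q(x,y)$ is determined by $(x,\lambda,\theta)$. On $\Omega$, the coordinate $y_1$ differs from $\lambda v_1\cos\theta$ by $O(\omega\ell)$. So on $\Omega$,

$$\mathsf a=a_0\,(1+O(\omega\ell))\,1\{y\text{ is in the support}\},$$

where $a_0\in[0,1]$ does not depend on $Z$. Using $|e\cdot Z|\le8\ell\sqrt k$ on $\Omega$, we obtain

$$E[\mathsf a1_\Omega]=(1+o(1))\,a_0\Pr(B),$$

$$\big|E[\mathsf a1_\Omega\,e\cdot Z]\big|\le Ca_0\Pr(B)\Big(\ell^2+\ell\sqrt k\,\big(\ell^4/\sqrt k+\omega\ell\big)\Big)\le C\ell^5a_0\Pr(B).$$

Since $k\omega\ge\ell^6$, we have $\omega\ell^5=o(k\omega^2)$. The first inequality in (21) now follows from (19) and (20).

Put $V=M(\omega^2\,1\{\omega_1\le\omega\le\omega_2\})$. Integrating (21), and using $T\le100k^3$, gives

$$M(F_2)\ge kV/5-o(1),\qquad M(F_2^2)\le C\ell^4kV+o(1).$$

By (16), $V\le C\ell^4/\sqrt k$.

**Step 5: conclusion.** On $\Omega$, for $\omega\le\omega_2$,

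$$|F_1|\le\sqrt k\,(1-|\cos\theta|)+3\omega\ell\le C\omega\ell^2.$$

Together with Steps 3 and 4, this gives

$$M(F_1^2)\le C\ell^4\,(T\omega_1^2+V)+o(1)\le CT\ell^{16}/k^2+o(1).$$

Comparing with (17) yields $100n=T\ge ck^{5/2}/\ell^{16}$. □

Theorems 5 and 6 determine the best worst-case mixing time over isotropic log-concave targets, among rotation-invariant proposal densities. It is $k^{5/2}$ up to powers of $\log k$, and a random walk after a fixed change of variable attains it.

## 5 Application to Multinomial Logit Regression

### 5.1 The Model

Consider the posterior studied by Johnson and Geyer (2010). There are $J$ categories, and the model matrix $M$ has rows $M_1,\dots,M_J\in\mathbb R^k$. The counts $y_j$, including those supplied by the conjugate prior, are positive and sum to $n_0$. Assume that $Mx$ is a constant vector only when $x=0$.

With $\bar M=\sum_jy_jM_j/n_0$, the posterior of the regression parameter $x$ is proportional to $e^{-U}$, where

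$$U(x)=n_0\log\sum_{j=1}^J\exp\big((M_j-\bar M)\cdot x\big).$$

Put

$$r_+=\max_j|M_j-\bar M|,\qquad r_-=\min_{|u|=1}\max_j\,(M_j-\bar M)\cdot u.$$

For a unit vector $u$, the numbers $(M_j-\bar M)\cdot u$ have weighted mean zero and are not all zero. Hence $r_->0$.

### 5.2 Mixing Time

**Theorem 7.** *Let $b=2(k+n_0\log J)$ and $s=b/(2\cdot10^4\,n_0r_+\sqrt k)$. For $0<\varepsilon\le1/2$, the sampler of Section 3.1 satisfies*

$$t_{\rm mix}(\varepsilon)\le C\,k\,b^2\,(r_+/r_-)^2\,\log^7(b+r_+/r_-)\,\log\frac1\varepsilon.$$

*Proof.* The function $U$ is convex, and

$$n_0r_-|x|\le U(x)\le n_0r_+|x|+n_0\log J.$$

Hence (2) holds with $\alpha=1$ and $\|z\|=2n_0r_+|z|/b$, and (3) holds with $D=1/(n_0r_-)$. The stated $s$ satisfies (6).

By (15), $E|X|\le D(k+U(0))=bD/2$. Theorem 2(b) and Markov's inequality allow us to take $\psi=R=CbD\ge s$. Now apply (14). □

The scale $s$ is computed directly from the data and the model matrix. The guarantee holds for every initial value, so neither the posterior mode nor a warm start is needed.
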